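# A short proof of the correlation bound for fast stepwise regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stepwise regression becomes expensive when there are millions of candidate predictors. Żogała-Siudem and Jaroszewicz showed that candidates can be filtered by correlations alone. If the current predictors are orthonormal, then a variable which performs at least as well as a given reference variable must reach an explicit threshold of absolute correlation with the residual or with one of those predictors. Their proof uses two lemmas on projection matrices followed by a case analysis. This paper obtains the same theorem by expanding each candidate in a suitable orthonormal basis. The argument also shows that the threshold is attained whenever the reference variable is correlated with the residual.

**Keywords:** stepwise regression, variable screening, Parseval's identity

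## 1 Introduction

Forward stepwise regression [2] examines every available predictor each time it extends a model. For large collections of open data this is too slow. Żogała-Siudem and Jaroszewicz [5] proposed to retrieve a shortlist of predictors from a spatial index instead. Their main theorem gives a correlation threshold for the shortlist which the best predictor is certain to reach.

The threshold is a rather complicated expression, and the proof in [5] verifies it without showing where it comes from. This paper gives a shorter proof, which needs no lemmas and no matrix calculations. It rests on two facts: a least squares residual is orthogonal to the predictors, and the squared coordinates of a unit vector in an orthonormal basis sum to one (Parseval's identity).

The closest earlier argument is the one in the appendix of [5], and Section 3 compares the two. The same authors later developed the method in a journal article [6]. We were unable to consult its text, so the comparison does not cover it.

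The underlying geometry is classical. In signal processing, where forward selection is called orthogonal least squares, the improvement due to a new variable is usually expressed through its component orthogonal to the current model. See Blumensath and Davies [1], Soussen et al. [4, Section II-C], and Leibovitz and Giryes [3, Lemma II.3]. Equation 4 below is an equivalent form of that known formula. We derive it directly from the residuals, in a form which gives the bound in one line. None of the cited results is needed in the proofs.

The notation follows [5]. Variables are vectors in $\mathbb{R}^n$. The column space of a matrix $\mathbf{X}$ is $\operatorname{span}\mathbf{X}$, the orthogonal projection onto it is $\mathbf{H}_{\mathbf{X}}$, and $[\mathbf{X}|x]$ is $\mathbf{X}$ with the column $x$ appended.

## 2 Stepwise regression and correlations

As in [5], all predictors are *normalized*, that is, centered and of unit norm. The intercept is accounted for by centering the response $y$. These operations change neither the correlations nor the residuals of a model with an intercept. For normalized vectors,

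$$\operatorname{cor}(u,v)=\langle u,v\rangle=1-\tfrac12\|u-v\|^2 .$$

The predictors whose absolute correlation with $v$ is at least $\eta$ are therefore those within distance $\sqrt{2-2\eta}$ of $v$ or $-v$, and a spatial index can retrieve them.

Let $\mathbf{X}_{k-1}=[x_1|\dots|x_{k-1}]$ be the current model and $r=y-\mathbf{H}_{\mathbf{X}_{k-1}}y$ its residual. A step of the procedure adds the candidate which leaves the smallest residual sum of squares (RSS). We will compare a reference candidate $x_k$ with a competitor $x_{k'}$. For $j\in\{k,k'\}$ and $i=1,\dots,k-1$ write

$$\mathbf{X}_j=[\mathbf{X}_{k-1}|x_j],\qquad r_j=y-\mathbf{H}_{\mathbf{X}_j}y,\qquad c_{i,j}=\operatorname{cor}(x_i,x_j),\qquad c_{r,j}=\operatorname{cor}(r,x_j).$$

Throughout, $r\neq0$ and $x_k\notin\operatorname{span}\mathbf{X}_{k-1}$. Both conditions are implicit in [5]: without the first, $c_{r,j}$ is undefined, and without the second, the threshold below reads $0/0$.

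## 3 The correlation bound

We now state Theorem 1 of [5] and describe the idea of the new proof. The complete proof is in Appendix A.

**Theorem 1 (Żogała-Siudem and Jaroszewicz).** *In the setting of Section 2, let $x_1,\dots,x_{k-1}$ be orthonormal. If $\|r_{k'}\|^2\le\|r_k\|^2$, then*

$$\max\{|c_{1,k'}|,\dots,|c_{k-1,k'}|,|c_{r,k'}|\}\ \ge\ \frac{|c_{r,k}|}{\sqrt{1-c_{1,k}^2-\dots-c_{k-1,k}^2+(k-1)c_{r,k}^2}}. \tag{1}$$

The idea is to use the *change in the residual*, $r-r_j$, as a basis vector. When it is nonzero, its direction completes $x_1,\dots,x_{k-1}$ to an orthonormal basis of the enlarged model. The coordinates of the candidate in this basis are

$$c_{1,j},\ \dots,\ c_{k-1,j},\ \frac{c_{r,j}}{\sqrt{\Delta_j}},$$

where $\Delta_j=1-\|r_j\|^2/\|r\|^2$ is the fraction of the RSS which the candidate removes. The squares of these coordinates sum to one. So if $\Delta_j$ is large, the correlations cannot all be small.

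The proof in [5] has three stages. It first computes the decrease in RSS from a rank-one update of a projection matrix (Lemma 1 there). It then expands the resulting quadratic forms to get an inequality between two ratios of correlations (Lemma 2). Finally, it splits into cases according to whether some $|c_{i,k'}|$ reaches the threshold, and settles the remaining case with an auxiliary bound and a further comparison of fractions.

Here, reading off coordinates replaces the first two stages, and bounding each correlation by the largest one replaces the third. The threshold does not have to be known in advance, because the estimate produces it. The same basis also gives a simpler expression for the threshold and a case of equality, proved in Appendix B.

**Proposition 1.** *In the setting of Section 2, let $x_1,\dots,x_{k-1}$ be orthonormal and $c_{r,k}\ne0$. Then the right hand side of (1) equals*

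$$\eta=\frac{1}{\sqrt{k-1+1/\Delta_k}}. \tag{2}$$

*Moreover, there is a normalized vector $x_{k'}$ with $r_{k'}=r_k$ and $c_{1,k'}=\dots=c_{k-1,k'}=c_{r,k'}=\eta$.*

Thus, for any such model and reference variable, Theorem 1 would be false with a larger threshold.

## 4 An illustrative example

Let $k=2$, and let $x_1,r,z$ be centered orthonormal vectors, with $y=x_1+r$. Take the reference variable $x_2=\frac34r+\frac{\sqrt7}{4}z$. It removes $\Delta_2=9/16$ of the RSS, so Equation 2 gives $\eta=3/5$. Table 1 compares it with three competitors.

**Table 1.** Coordinates of four candidates in the basis $x_1,r,z$, and the RSS after adding each to the model.

| candidate | $x_1$ | $r$ | $z$ | RSS |
|---|---|---|---|---|
| $x_2$ | $0$ | $3/4$ | $\sqrt7/4$ | $7/16$ |
| $u$ | $12/13$ | $5/13$ | $0$ | $0$ |
| $v$ | $3/5$ | $3/5$ | $\sqrt7/5$ | $7/16$ |
| $w$ | $1/2$ | $1/2$ | $1/\sqrt2$ | $2/3$ |

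The variable $u$ gives a perfect fit although its correlation with $r$ is below $\eta$. It stays on the shortlist because of its correlation with $x_1$. The variable $v$ ties with $x_2$ and attains equality in (1). Both correlations of $w$ are below $\eta$, so it can be discarded without fitting a model.

## 5 Conclusions

The correlation bound of [5] follows, under its original assumptions, from Parseval's identity in the basis formed by the current predictors and the normalized change in the residual. When the reference variable is correlated with the residual, the threshold is sharp and depends only on the size of the model and the fraction of the RSS which that variable removes.

## A Proof of Theorem 1

*Proof.* If $c_{r,k}=0$, the right hand side of (1) is zero, so assume $c_{r,k}\neq0$. Rescale $y$ so that $\|r\|=1$. This affects neither the hypothesis nor the correlations.

For $j\in\{k,k'\}$ let $d_j=r-r_j$. This is the new fitted vector minus the old one, so it lies in $\operatorname{span}\mathbf{X}_j$. Since $r_j$ is orthogonal to that space and $r$ is orthogonal to $x_1,\dots,x_{k-1}$,

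$$\langle d_j,x_i\rangle=0\quad(i<k),\qquad \langle d_j,x_j\rangle=c_{r,j},\qquad \|d_j\|^2+\|r_j\|^2=1. \tag{3}$$

The second equality gives $d_k\ne0$. The third, together with the hypothesis, gives $\|d_{k'}\|\ge\|d_k\|$. Hence, for both values of $j$, the vectors $x_1,\dots,x_{k-1},d_j/\|d_j\|$ are orthonormal. There are $k$ of them, so they form a basis of $\operatorname{span}\mathbf{X}_j$. Expanding the unit vector $x_j$ in this basis gives

$$1=c_{1,j}^2+\dots+c_{k-1,j}^2+\frac{c_{r,j}^2}{\|d_j\|^2}. \tag{4}$$

Let $M$ be the maximum in (1). Using (4) for $k'$, then $\|d_{k'}\|\ge\|d_k\|$, and then (4) for $k$, we get

$$1\le M^2\Big(k-1+\frac1{\|d_{k'}\|^2}\Big)\le M^2\Big(k-1+\frac1{\|d_k\|^2}\Big)=M^2\,\frac{(k-1)c_{r,k}^2+1-c_{1,k}^2-\dots-c_{k-1,k}^2}{c_{r,k}^2}.$$

Solving for $M$ gives (1). ∎

## B Proof of Proposition 1

*Proof.* Keep the scaling and notation of Appendix A. Equations 3 and 4 for $j=k$ do not involve the competitor. They give $\Delta_k=\|d_k\|^2>0$ and $1-c_{1,k}^2-\dots-c_{k-1,k}^2=c_{r,k}^2/\Delta_k$. Substituting this into the right hand side of (1) yields (2).

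Now put

$$x_{k'}=\eta\,\big(x_1+\dots+x_{k-1}+d_k/\Delta_k\big).$$

The summands are centered and mutually orthogonal, so $x_{k'}$ is centered and $\|x_{k'}\|^2=\eta^2(k-1+1/\Delta_k)=1$. The coefficient of $d_k$ is nonzero, so $\operatorname{span}\mathbf{X}_{k'}=\operatorname{span}\mathbf{X}_k$ and hence $r_{k'}=r_k$. Orthogonality also gives $c_{i,k'}=\eta$ for $i<k$. Finally, $r$ is orthogonal to $x_1,\dots,x_{k-1}$ and $\langle r,d_k\rangle=\langle d_k+r_k,d_k\rangle=\Delta_k$, so $c_{r,k'}=\eta$. ∎
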